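# On-Line Estimation with Gaussian Mixtures: The Power of One Extra Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line density estimation against the best mixture of $k$ Gaussians in $\mathbb R^d$ with arbitrary weights, means and covariances. The instances are bounded but otherwise adversarial, $d$ and $k$ are fixed, the horizon $T$ is known, and each component of the comparator is charged the hallucinated trial of Dasgupta and Hsu. We show that a randomized learner predicting with mixtures of $k+1$ Gaussians can achieve expected regret polylogarithmic in $T$. Every learner restricted to $k$ Gaussians has worst-case regret $\Omega(T)$. For $k\ge2$, so does every deterministic learner with a fixed number of components. The upper bound is information-theoretic. It rests on an inequality, valid for every bounded data distribution, on the likelihood gained by inserting or reweighting a single Gaussian.

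## 1 Introduction

We study the sequential prediction of points in $\mathbb R^d$ with mixtures of Gaussians. Before each of $T$ trials, the learner announces a mixture $q_t$ with at most $m$ components. It then sees a point $x_t$ and pays $-\ln q_t(x_t)$. Its *regret* is the amount by which its total payment exceeds that of the best mixture of $k$ Gaussians chosen in hindsight.

Dasgupta and Hsu (2007) analyzed the case $m=k=1$. They bounded the instances, and they added a hallucinated zeroth trial so that the comparator cannot collapse its covariance. Even so, follow-the-leader has linear worst-case regret. They closed by asking about optimal strategies and about richer models, mixtures among them.

An unrestricted learner can get logarithmic regret by Bayesian averaging over a fine grid of mixtures. Its predictions then have polynomially many components in $T$, and no longer resemble the model being fitted. We ask how many components are really needed. The answer is $k+1$. More precisely, for fixed $d$ and $k$, bounded instances, a known horizon and one hallucinated trial per component, we prove the following.

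- With $m\le k$ components, every strategy, randomized or not, has worst-case regret $\Omega(T)$.
- With $m=k+1$ components, some randomized strategy has expected regret at most $(\ln T)^{C(d,k)}$ on every sequence, for all large $T$.
- If $k\geq2$, every deterministic strategy with a fixed number of components has worst-case regret $\Omega(T)$.

The second statement is the main result. It also gives a statistical guarantee. From $T$ samples of an arbitrary bounded distribution, one can produce a $(k+1)$-mixture whose expected risk is within $\mathrm{polylog}(T)/T$ of the best penalized risk of a $k$-mixture.

The learner faces two obstacles. The first is the one Dasgupta and Hsu found: narrow Gaussians can be ruined by a single outlier. The obvious remedy is to spend one component on a broad Gaussian. The second is that $k$-mixtures do not form a convex set, so two quite different ones can be tied for the lead. The usual remedy is to average two candidates, which costs $k$ further components.

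One component can do both jobs, for two reasons. First, if no single inserted Gaussian improves a mixture much, then the data must locally resemble that mixture, and this rules out distant rivals. Here arbitrary covariances help the learner, because narrow Gaussians can probe the data everywhere. Second, the cost of an outlier to a narrow mixture is at most proportional to what that mixture pays in the hallucinated trial. The learner can therefore afford to drop its broad component in a small fraction of the trials and use the free slot for an insertion.

### 1.1 Related Work

Logarithmic regret for Gaussians of fixed covariance is due to Azoury and Warmuth (2001) and Takimoto and Warmuth (2000). Predicting slightly outside an exponential family is known to help under misspecification (Kotłowski et al., 2010; Mourtada and Gaïffas, 2022). We allow randomization in the same way as Warmuth and Kuzmin (2006) do for on-line PCA. Penalizing each component is a standard cure for the unbounded likelihood of Gaussian mixtures (Ciuperca et al., 2003).

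The closest earlier result is that of Saad and Blanchard (2022). For exp-concave losses of bounded range, they show that playing the midpoint of two randomly drawn experts gives regret independent of the horizon. Audibert's (2007) star algorithm is a batch precursor. Applied to a grid of $k$-mixtures with a common broad component added, the midpoint rule gives polylogarithmic regret with $2k+1$ components. That is the smallest number we know how to extract from previous work. We lower it to the optimal $k+1$, at the price of a larger power of $\ln T$.

Inserting components one at a time is an established way to fit mixtures (Lindsay, 1983; Verbeek et al., 2003). Under bounded likelihood ratios, Li and Barron (1999) show that $m$ components come within $O(1/m)$ of the log-likelihood of any convex combination. That error does not vanish for fixed $m$. Our Theorem 4 instead compares one step multiplicatively with any competitor of bounded order. Kullback–Leibler aggregation of a finite dictionary from i.i.d. data is studied by Dalalyan and Sebbar (2017) and Compton et al. (2026).

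We borrow several tools. Our weights follow the multi-scale update of Bubeck et al. (2017); see also Chen et al. (2021). Deconvolving Gaussians, counting zeros and grouping nearby components are familiar from Kalai et al. (2010) and Moitra and Valiant (2010). The appendix proves an elementary inequality of Turán type (compare Nazarov, 1993).

## 2 On-Line Gaussian Mixture Estimation

Let $\mathcal M_m$ be the set of mixtures of $m$ nondegenerate Gaussian densities on $\mathbb R^d$, with zero weights allowed. Let $X$ be the closed unit ball; any other bound on the instances reduces to this one by scaling. The protocol is as follows.

For trial $t=1,\dots,T$:

- The learner chooses a distribution on $\mathcal M_m$, as a measurable function of $x_1,\dots,x_{t-1}$.
- Nature chooses $x_t\in X$.
- The learner's prediction $q_t$ is drawn from its distribution, and it loses $-\ln q_t(x_t)$.

A strategy is *deterministic* if all its distributions are point masses.

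### 2.1 Degeneracies

A comparator could attain infinite likelihood by shrinking one component onto a data point. To prevent this, fix $\tilde\sigma>0$ and let $\phi_0=N(0,\tilde\sigma^2I)$. We charge $f=\sum_{j=1}^k w_j\phi_j$ the penalty
$$\operatorname{pen}(f)\triangleq\sum_{j=1}^k \mathrm{KL}(\phi_0\,\|\,\phi_j).$$
Each summand is the zeroth-trial loss of Dasgupta and Hsu minus its minimum value. The regret is
$$R_T\triangleq\sum_{t=1}^T\mathbb E[-\ln q_t(x_t)]-\inf_{f\in\mathcal M_k}\Big\{\operatorname{pen}(f)-\sum_{t=1}^T\ln f(x_t)\Big\},\tag{1}$$
where the expectation is over the draw of $q_t$. For $m=k=1$, this is their regret for a learner that plays the zeroth trial optimally.

Throughout, $L=\ln T$, and $T$ is large in terms of the fixed parameters, on which the constants in $O(\cdot)$ may also depend. We write $Ph$ for the expectation of a function $h$ under $P$, and $\gamma_\kappa$ for the density of $N(0,\kappa I)$.

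The penalty lets us pass to finitely many comparators.

**Lemma 1.** *There is a set $\mathcal F\subset\mathcal M_k$ with $\ln|\mathcal F|=O(L)$, containing a mixture $f_0$ of zero penalty, with the following properties.*

1. *For every sequence, the infimum in (1) is within $O(1)$ of the minimum over $\mathcal F$.*
2. *Every $f\in\mathcal F$ has weights at least $T^{-2}$, covariance eigenvalues in $[T^{-2},1+\tilde\sigma^2]$, and $\operatorname{pen}(f)\le T^{O(1)}$.*
3. *Every $f\in\mathcal F$ satisfies $-\ln f\le O(1+\operatorname{pen}(f))$ on $X$.*

*Proof.* One EM step does not increase the penalized loss. It replaces $\phi_j$ by the Gaussian with the mean and covariance of the probability measure proportional to $\phi_0+\sum_t r_{tj}\delta_{x_t}$, where $r_{tj}=w_j\phi_j(x_t)/f(x_t)$. That mean lies in $X$, and the covariance eigenvalues lie in $[\tilde\sigma^2/(T+1),1+\tilde\sigma^2]$. Replacing $w_j$ by $(1-kT^{-2})w_j+T^{-2}$ lowers $\ln f$ by at most $O(T^{-2})$.

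On the resulting convex parameter set, $\operatorname{pen}(f)$ and $\ln f(x)$ for $x\in X$ are $T^{O(1)}$-Lipschitz. Take a $T^{-O(1)}$-net and add the uniform mixture $f_0$ of $k$ copies of $\phi_0$. This gives the first two properties.

For the third, $-\ln\phi_j\le2\operatorname{Tr}\Sigma_j^{-1}+O(1)$ on $X$. The inequality $y-1-\ln y\ge y/2-1$ gives $\mathrm{KL}(\phi_0\|\phi_j)\ge\tilde\sigma^2\operatorname{Tr}\Sigma_j^{-1}/4-d$. □

### 2.2 Multi-Scale Weights

Our learner keeps a probability vector $p_t$ on $\mathcal F$. Narrow mixtures can suffer large losses, so they get small learning rates. For a constant $A\ge2$ to be fixed later, set
$$1/\eta_f\triangleq L^A+\operatorname{pen}(f)/L^2 .$$
Let $p_1(f)=\eta_f/|\mathcal F|$ for $f\ne f_0$, and put the remaining mass on $f_0$. The update is
$$p_{t+1}(f)=p_t(f)\exp\{\eta_f(\ln f(x_t)-\beta_t)\},$$
where $\beta_t$ is the unique number that makes $p_{t+1}$ sum to one. For a probability vector $p$, define the *target*
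$$M_p(x)\triangleq\min_{\beta\in\mathbb R}\Big\{\beta+\sum_f p(f)\,\frac{e^{\eta_f(\ln f(x)-\beta)}-1}{\eta_f}\Big\}.\tag{2}$$
The minimizer lies between the smallest and the largest $\ln f(x)$, so $M_p(x)$ is jointly continuous in $p$ and $x$. The next lemma shows that it is enough to meet the target in every trial.

**Lemma 2.** *For every sequence and every $f\in\mathcal F$,*
$$\sum_{t=1}^TM_{p_t}(x_t)\ \ge\ \sum_{t=1}^T\ln f(x_t)-\operatorname{pen}(f)-O(L^{A+1}).$$

*Proof.* Differentiating (2) shows that its minimizer in trial $t$ is $\beta_t$. Hence $M_{p_t}(x_t)=\beta_t+\sum_g(p_{t+1}(g)-p_t(g))/\eta_g$. Telescoping gives
$$\sum_tM_{p_t}(x_t)\ge\sum_t\beta_t-\sum_g\frac{p_1(g)}{\eta_g}\ge\sum_t\beta_t-1-L^A .$$
Since $p_{T+1}(f)\le1$, we also have
$$\sum_t(\ln f(x_t)-\beta_t)\le\frac{\ln(1/p_1(f))}{\eta_f}=O(L)\Big(L^A+\frac{\operatorname{pen}(f)}{L^2}\Big).$$
The coefficient of $\operatorname{pen}(f)$ is below one for large $T$. □

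### 2.3 Lower Bounds

We first show that both the extra component and the randomization are needed. Against $k$ components, Nature uses $k$ tight clusters, which occupy all of them. She then adds rare outliers at a rate the learner does not know.

**Theorem 1.** *For all $d,k\ge1$ and $\tilde\sigma>0$ there is $c>0$ such that, for all large $T$, every strategy with $m\le k$ components has $R_T\ge cT$ on some sequence in $X$.*

Let $c_j=(j/2k)e_1$ for $1\le j\le k$, and let $\delta=e^{-3k}/(4k)$. Fix a large constant $\nu$ and put $s^2=\nu\delta^2/T$. For $\tau\in[1,2]$, let $P_\tau$ be the law of
$$c_J+s\xi+\delta Ze_1 .$$
Here $J$ is uniform on $\{1,\dots,k\}$, $\xi$ is uniform on $[-\sqrt3,\sqrt3]^d$, $Z$ is Bernoulli with mean $\nu\tau/T$, and the three are independent. Write $H_T=\ln k+d\ln s+\frac d2\ln(2\pi e)$.

*Proof.* Draw $\tau$ from the density $2\sin^2(\pi(\tau-1))$ on $[1,2]$, and then draw the instances independently from $P_\tau$. Since $P_\tau$ is affine in $\tau$, the law of $x_t$ given the past is $P_{\hat\tau_t}$, where $\hat\tau_t$ is the posterior mean. By Lemma 3 below, the learner's expected loss in trial $t$ is at least $H_T+\frac12\mathbb E\ln(1+\hat\tau_t)-o(1)$.

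Compare with the uniform mixture that has means $c_j$ and common covariance $s^2\operatorname{diag}(1+\tau,1,\dots,1)$. Its expected loss per trial is at most $H_T+\frac12\ln(1+\tau)$. For large $T$, its penalty is at most $C_0T/\nu$, with $C_0$ independent of $\nu$. By strong concavity,
$$\mathbb E[\ln(1+\hat\tau_t)-\ln(1+\tau)]\ge\mathbb E(\tau-\hat\tau_t)^2/18 .$$

By the van Trees inequality, the Bayes squared error is at least the reciprocal of the sum of the prior's Fisher information and the data's expected Fisher information (Gill and Levit, 1995). Here these are $4\pi^2$ and at most $2\nu(t-1)/T$. Summing over $t$ gives
$$\mathbb ER_T\ge\frac T\nu\Big[\frac1{72}\ln\Big(1+\frac\nu{2\pi^2}\Big)-C_0\Big]-o(T).$$
Choose $\nu$ so that the bracket is positive. □

**Lemma 3.** *Uniformly over $\tau\in[1,2]$ and $q\in\mathcal M_k$, we have $P_\tau(-\ln q)\ge H_T+\frac12\ln(1+\tau)-o(1)$.*

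*Proof.* Suppose the bound fails by a fixed amount along a sequence $T\to\infty$. We may assume that $\tau$ converges. The law $P_\tau$ mixes uniform distributions on $k$ main cubes and $k$ outlying cubes, each of volume $v=(2\sqrt3s)^d$. By Jensen's inequality, the average of $-\ln q$ over a cube $K$ is at least $\ln v-\ln\int_Kq\ge\ln v$. So every main cube has $q$-mass bounded away from zero.

Each main cube therefore receives constant mass from some component. That component has weight bounded away from zero, covariance $O(s^2)$ and mean $c_j+O(s)$. Different cubes need different components, so there is exactly one per cube, and the others give that cube mass $o(1)$. Label the components accordingly.

Suppose an eigenvalue of $\Sigma_j/s^2$ tended to zero. Then half of the $j$th cube, by volume, would have $q$-mass $o(1)$. Jensen's inequality on the two halves would give $P_\tau(-\ln q)-H_T\to\infty$, which is impossible. So along a subsequence the weights and the vectors $(\mu_j-c_j)/s$ converge, and $s^2\Sigma_j^{-1}\to\Lambda_j\succ0$. Put $\lambda_j=(\Lambda_j)_{11}$.

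On the $j$th main cube the other components are exponentially small. The average of $-\ln q$ there is at least
$$-\ln w_j+d\ln s+\tfrac d2\ln2\pi+\tfrac12(\operatorname{Tr}\Lambda_j-\ln\det\Lambda_j)-o(1).$$
Hadamard's inequality gives $\operatorname{Tr}\Lambda_j-\ln\det\Lambda_j\ge\lambda_j-\ln\lambda_j+d-1$.

For $i\ne j$ we have $|c_j+\delta e_1-c_i|\ge e^{3k}\delta$. So on the $j$th outlying cube,
$$-\ln q\ge\frac T{2\nu}\big(\min\{\lambda_j,e^{6k}\lambda_{\min}\}-o(1)\big).$$
Adding the contributions and using $-\frac1k\sum_j\ln w_j\ge\ln k$, we get
$$\liminf\big(P_\tau(-\ln q)-H_T\big)\ge\frac1{2k}\sum_j\Big[\lambda_j-\ln\lambda_j-1+\tau\min\{\lambda_j,e^{6k}\lambda_{\min}\}\Big].$$
If $\lambda_{\max}\le e^{6k}\lambda_{\min}$, every bracket is at least $\ln(1+\tau)$. Otherwise some $|\ln\lambda_j|\ge3k$. That bracket is then at least $3k-1\ge k\ln3$, and the others are nonnegative. Both cases contradict our supposition. □

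A deterministic learner has a different weakness: Nature can see where its density is too low.

**Theorem 2.** *For all $d,m\ge1$, $k\ge2$ and $\tilde\sigma>0$ there is $c>0$ such that, for all large $T$, every deterministic strategy with $m$ components has $R_T\ge cT$ on some sequence in $X$.*

*Proof.* We construct $f_1,\dots,f_N\in\mathcal M_2$ and $\alpha>0$, independent of $T$, such that every $q\in\mathcal M_m$ has a point $x\in X$ with
$$\ln q(x)\le\frac1N\sum_i\ln f_i(x)-\alpha^2 .$$
Nature plays such a point in each trial. Padding the $f_i$ with zero-weight copies of $\phi_0$, we get $R_T\ge\alpha^2T-\max_i\operatorname{pen}(f_i)$. The required property is invariant under scaling, so we may work in a ball of any radius.

By Lemma 8(iii) in the appendix, we can choose $N$ so that every nonzero linear combination of $m+2$ exponentials of real univariate quadratics has fewer than $2N-2$ real zeros. For $1\le i\le N$ let $\psi_i=N(ie_1,\kappa I)$, and let $\bar\psi$ be their average. Take $\kappa<1$ so small that the first-coordinate marginal of $\bar\psi$ exceeds $2$ near $1,\dots,N$ and is below $1/2$ near the half-integers between them.

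Let $f_i=(1-\alpha)\gamma_1+\alpha\psi_i$, with average $\bar f$. Each $\psi_i/\gamma_1$ is bounded, so the geometric mean of the $f_i$ is $(1-O(\alpha^2))\bar f$ as $\alpha\to0$. Take a ball outside which $\bar f$ has mass at most $\alpha^2$.

Suppose some $q$ has no suitable point in this ball. Then $\int(\bar f-q)_+=O(\alpha^2)$, and hence $\int|\bar f-q|=O(\alpha^2)$. So $(q-(1-\alpha)\gamma_1)/\alpha$ is within $O(\alpha)$ of $\bar\psi$ in $L^1$. For small $\alpha$, its first-coordinate marginal crosses the level $1$ at least $2N-2$ times. This contradicts the choice of $N$. □

### 2.4 Upper Bounds

**Theorem 3.** *For all $d,k\ge1$ there is $C=C(d,k)$ with the following property. For every $\tilde\sigma>0$ and $T\ge T_0(d,k,\tilde\sigma)$, some randomized strategy with $k+1$ components has $R_T\le(\ln T)^C$ on every sequence in $X$.*

*Proof.* Fix $p$, and let $Y$ be the convex hull of the functions $\ln q$ on $X$, for $q\in\mathcal M_{k+1}$. The probability measures on $X$ form a weakly compact convex set. The payoff $P(y-M_p)$ is affine and continuous in each argument. The minimax theorem (Sion, 1958) and Lemma 4 below give
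$$\sup_{y\in Y}\min_{x\in X}\,(y-M_p)(x)=\min_P\sup_{y\in Y}P(y-M_p)\ge-2T^{-2}.$$
So some finitely supported distribution on $\mathcal M_{k+1}$ has $\mathbb E\ln q(x)\ge M_p(x)-1/T$ for all $x\in X$. By continuity and compactness, finitely many such distributions serve all $p$, so the choice can be made measurable. The learner uses the distribution for $p_t$. Lemmas 1 and 2 give $R_T=O(L^{A+1})$. □

It remains to meet the target when the law $P$ of the next instance is known. For this we need to know how much one small change can improve a mixture.

A *bump* is a nonnegative multiple of a Gaussian density. Fix $B\ge3$. We call a finite sum of bumps, its *components*, *tame* if

- every component has mass in $[T^{-B},1]$ and covariance eigenvalues in $[T^{-B},T^B]$, and
- the sum is at least $T^{-B}$ on $X$.

A *move* at $f$ is either an arbitrary bump, or a function $-\varepsilon a$ with $a$ a component of $f$ and $0\le\varepsilon\le1/2$. The *gain* at $f$ is
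$$G(f,P)\triangleq T^{-2}+\sup_{\text{moves }h}\Big\{P\ln\Big(1+\frac hf\Big)-\int h\Big\}.$$

**Theorem 4.** *Let $f$ and $g$ be tame, with equal total mass and at most $n$ components between them. Let $P$ be any distribution on $X$ with $P\ln(g/f)\ge0$. Then, for $T\ge T_0$,*
$$P\ln\frac gf+P\Big(\ln\frac gf\Big)^2\le L^{C}\,G(f,P),$$
*where $C$ and $T_0$ depend only on $d$, $n$ and $B$.*

Thus, up to an error of $T^{-2}$, one move recovers an inverse-polylogarithmic fraction of the advantage of $g$. It does the same for the squared distance to $g$, even if $g$ merely ties with $f$. Section 3 gives the proof. We take $A=C+3$, where $C\ge0$ is the constant for $n=2k+2$ and $B=3$.

**Lemma 4.** *For every $p$ and every distribution $P$ on $X$,*
$$S\triangleq\sup_{q\in\mathcal M_{k+1}}P\ln q\ \ge\ PM_p-2T^{-2}.$$

*Proof.* Let $b=T^{-2}\gamma_1$ be the broad component. For $f\in\mathcal F$ put $f^+=f+b$, which is tame with $B=3$. Put $\Delta_f=\ln(f^+/f)$. By Lemma 1, $0\le\Delta_f\le O(1+\operatorname{pen}(f))$ on $X$, so $\eta_f\Delta_f=O(L^2)$.

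Let $g\in\mathcal F$ maximize $P\ln g^+$, and put $v_f=\ln(f^+/g^+)$. Then $|v_f|=O(L)$ on $X$, so $|\eta_fv_f|\le1$. Let $\theta=L^{-3}$. Dropping subscripts and using $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
$$\frac{e^{\eta(v-\Delta)}-1}\eta=\frac{e^{\eta v}-1}\eta-e^{\eta v}\,\frac{1-e^{-\eta\Delta}}\eta\le v+\eta v^2-2\theta\Delta .$$
Take $\beta=\ln g^+(x)$ in (2), integrate, and bound the average over $\mathcal F$ by its largest term. For some $f\in\mathcal F$,
$$PM_p\le P\ln f^++\eta_fPv_f^2-2\theta P\Delta_f\le P\ln f^++\theta\,(G-2P\Delta_f),\tag{3}$$
where $G=G(f^+,P)$. The second step is Theorem 4 for $f^+$ and $g^+$.

Now we bound $S$ in two ways. Any nonzero sum $q$ of at most $k+1$ bumps can be normalized, so $S\ge P\ln q-\int q+1$. Keeping the broad component and taking $q=g^+$ gives
$$S\ge P\ln f^+-T^{-2}.\tag{4}$$

Alternatively, take any move $h$ at $f^+$, and form $q$ from $f^++h$ by deleting what remains of $b$. Then $q$ has at most $k+1$ components and $q\ge f/2$. Hence
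$$\frac{f^++h}{q}\le1+\frac{2b}f\le e^{2\Delta_f}.$$
Also $\int q\le1+T^{-2}+\int h$. Taking the supremum over $h$ gives
$$S\ge P\ln f^++G-2P\Delta_f-2T^{-2}.\tag{5}$$
Average (4) and (5) with weights $1-\theta$ and $\theta$, and compare with (3). □

Theorem 3 has a statistical consequence that does not require the model to be correct.

**Corollary 1.** *Let $C$ and $T$ be as in Theorem 3. There is a randomized estimator $\hat q\in\mathcal M_{k+1}$ such that, given $T$ independent samples from any distribution $P$ on $X$,*
$$\mathbb E\,P(-\ln\hat q)\le\inf_{f\in\mathcal M_k}\Big\{P(-\ln f)+\frac{\operatorname{pen}(f)}T\Big\}+\frac{(\ln T)^C}T.$$

*Proof.* Run the strategy on the sample and output $q_t$ for a uniformly random $t$. Since $x_t$ is independent of $q_t$, the bound follows by taking expectations in (1). □

With one more component, a very small variance floor can replace the zeroth trial.

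**Theorem 5.** *Fix $d$, $k$ and $B\ge3$. For all large $T$, some randomized strategy with $k+2$ components has the following guarantee on every sequence in $X$. Its expected loss is at most $(\ln T)^{C(d,k,B)}$ above the unpenalized loss of every $k$-mixture whose covariances are all $\succeq T^{-B}I$.*

*Proof.* An EM step under this constraint puts the means in $X$ and the eigenvalues in $[T^{-B},1]$. Build a net as in Lemma 1. Run the weights on the functions $f^+\ge f$, with $p_1$ uniform and all rates equal to $L^{-A}$, where $A$ now corresponds to the given $B$. The proof of Lemma 2 gives its bound with no penalty term. The proof of Lemma 4 applies with $\Delta_f=0$, because with $k+2$ components we need not delete $b$. Conclude as in Theorem 3. □

## 3 The Gain from a Single Move

We now prove Theorem 4. Write $G=G(f,P)$, which we may assume is finite. Put
$$u=\frac{g-f}f,\qquad V=P\min\{u^2,1\},\qquad W=V+G .$$
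For a function $h$, define
$$D(h)=P(h/f)-\int h,\qquad\|h\|^2=P(h/f)^2 .$$
Thus $D(h)$ is the first-order gain in direction $h$, and $\|h\|^2$ controls the second-order cost.

In this section, $y\lesssim z$ means $y\le L^{C}z$ for large $T$, with $C$ depending only on $d,n,B$. A quantity is *negligible* if it is $O(T^{-c})$ for every $c$, uniformly in $f,g,P$. A function is negligible if its supremum norm and its $L^1$ norm are. If $h$ is negligible, then so are $D(h)$ and $\|h\|$. Negligible terms can be absorbed into $G\ge T^{-2}$.

The *coordinates of a component* $a$ are affine coordinates in which $a$ is a multiple of $\gamma_1$. In passing to them we multiply all densities by the Jacobian, which lies between $T^{-O(1)}$ and $T^{O(1)}$. This changes none of $D$, $\|\cdot\|$, $V$ and $G$. Any component is negligible where its Mahalanobis distance exceeds $L/2$.

### 3.1 What a Small Gain Says About the Data

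For a component $a$ of $f$, let $E(a)=2\sqrt G\,\|a\|+4G$.

**Lemma 5.** *If $h$ is a bump with $h\le f$, or $h=-a$ for a component $a$ of $f$, then $D(h)\le2\sqrt G\,\|h\|+4G$. In the first case, also $P(h/f)\le2\int h+4G$.*

*Proof.* For $0<\varepsilon\le1/2$, the function $\varepsilon h$ is a move. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, we get $D(h)\le G/\varepsilon+\varepsilon\|h\|^2$. For the first claim take $\varepsilon=\min\{1/2,\sqrt G/\|h\|\}$. For the second take $\varepsilon=1/2$ and use $\|h\|^2\le P(h/f)$. □

This bound is one-sided. But a component is an average of narrower bumps. None of those bumps has a large first-order gain, and their average is not very negative. This yields a two-sided bound.

**Lemma 6.** *Work in the coordinates of a component $a$ of $f$. Let $0<\kappa\le1$ with $1/\kappa\lesssim1$. Let $\psi$ be bounded, measurable and supported in $\{|z|\le2L\}$. Then*
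$$\big|D\big(a\cdot(\psi*\gamma_\kappa)\big)\big|\lesssim E(a)\sup|\psi|.$$

*Proof.* Put $h_z(x)=a(x)\gamma_\kappa(x-z)$. The function $(2\pi\kappa)^{d/2}h_z$ is a bump below $a$, so $D(h_z)\lesssim E(a)$ by Lemma 5. All integrals below are over $|z|\le2L$.

The function $\int h_z\,dz$ differs negligibly from $a$, and $D(a)\ge-E(a)$ by Lemma 5. Therefore
$$\int|D(h_z)|\,dz=2\int D(h_z)_+\,dz-\int D(h_z)\,dz\lesssim E(a).$$
Finally, $D(a\cdot(\psi*\gamma_\kappa))=\int\psi(z)D(h_z)\,dz$. □

### 3.2 Clusters of Components

List the components of $f$ and $g$ together, so that $g-f=\sum_i\pm a_i$. Join two indices if their normalized densities are within $L^{-3}$ in total variation. The connected components of this graph are the *clusters*. For a cluster $K$, let $h_K=\sum_{i\in K}\pm a_i$.

Suppose $K$ contains a component of $f$. Let $a=a_K$ be the heaviest such component, and use its coordinates. Every $a_i/a$ is a multiple of $e^{Q_i}$, where $Q_i$ is a quadratic with $Q_i(0)=0$. We measure a polynomial by its largest absolute coefficient, written $\|Q\|_*$.

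Near $Q=0$, the map from $Q$ to the density proportional to $\gamma_1e^Q$ is bi-Lipschitz into $L^1$, since it is smooth with injective derivative. Every Gaussian close enough to $\gamma_1$ in total variation lies in this neighborhood. Consequently,
$$\|Q_i\|_*=O(L^{-3})\quad(i\in K),\qquad\|Q_i-Q_j\|_*=\Omega(L^{-3})\quad(i\in K,\ j\notin K).\tag{6}$$
In particular, all members of $K$ are negligible on $|x|>L$. Define
$$s=\frac{h_K}a=\sum_{i\in K}c_ie^{Q_i},\qquad\alpha_K=\sup\{|s(z)|:z\in\mathbb C^d,\ |z|\le3L\}.$$
Here $|c_i|=O(T^B)$. The number $\alpha_K$ measures what survives the cancellation inside the cluster. The next lemma says that other clusters cannot hide this remainder, and that $P$ cannot avoid it without making $G$ large.

**Lemma 7.** *If $K$ contains a component of $f$, then $\min\{\alpha_K,1\}^2\|a_K\|^2\lesssim W$.*

*Proof.* Write $\bar\alpha=\min\{\alpha_K,1\}$. Since $\|a\|\le1$ and $G\ge T^{-2}$, we may assume $\bar\alpha\ge1/T$.

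*Step 1: choose a point.* Cover $\{|x|\le L\}$ by $O(L^{2d})$ compact subsets of diameter at most $1/L$. Take the one that contributes most to $P(a/f)^2$, and let $x_0$ maximize $a/f$ on it. Write $\bar a=a(x_0)$ and $\bar f=f(x_0)$.

The bump $a(x)e^{-L^2|x-x_0|^2}$ is at least $a/e$ on this subset. Its mass is $O(\bar a)$, because $a(x_0+y)\le\bar ae^{L|y|}$. The second part of Lemma 5 gives
$$\|a\|^2\lesssim\frac{\bar a}{\bar f}(\bar a+G)+G\lesssim\frac{\bar a^2}{\bar f}+G\le\bar a+G.\tag{7}$$
Let $C_1\ge0$ be a constant to be chosen in Step 4. If $\bar a\le L^{C_1}G$, we are done. So assume $\bar a>L^{C_1}G$. In particular, $\bar f\ge\bar a\ge T^{-2}$.

*Step 2: avoid the thin components.* The *width* of a component is its smallest directional standard deviation in the present coordinates. The intervals $[\rho L^{-2},\rho L^2]$ for $\rho\in\{L^{-5},L^{-10},\dots,L^{-5(n+1)}\}$ are disjoint. So for one such $\rho$, the interval contains no width.

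A component of width below $\rho L^{-2}$ is negligible outside a slab of half-width $\rho/L$. The points within $c\rho$ of these slabs occupy an $O(c+1/L)$ fraction of the ball $B(x_0,\rho/2)$. Hence, for a small constant $c$, there is a ball $B_1=B(x_1,\rho_1)\subset B(x_0,\rho)$ with $\rho_1=c\rho$ that misses every slab.

Every other component has width above $\rho L^2$. On $B(x_0,\rho)$, its Mahalanobis distance stays within $L^{-2}$ of its value at $x_0$. If that value exceeds $2L$, the component is negligible on this ball. Otherwise call the component *active*; its logarithm then varies by $O(1/L)$ on the ball. All members of $K$ are active.

Let $H$ be the signed sum of the active components. On $B_1$,
$$\bar a/2\le a\le2\bar a,\qquad f\le3\bar f,\qquad g-f-H\text{ is negligible}.\tag{8}$$

*Step 3: separate the cluster.* Substitute $x=x_1+\rho_1y$. In the variable $y$, the logarithms of the active components have nonconstant coefficients $O(1/L)$. The inverse substitution enlarges nonconstant coefficients by a factor $O(L/\rho_1^2)$. So by (6), the exponents inside $K$ are separated from those outside by $\Omega(L^{-4}\rho_1^2)$. Lemma 8(ii) gives $\sup_{B_1}|h_K|\lesssim\sup_{B_1}|H|$.

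Next apply Lemma 8(i) to $y\mapsto s(x_1+3Ly)$, with $r=\rho_1/(3L)$. Its exponents have nonconstant coefficients $O(1/L)$, by (6). We get $\alpha_K\lesssim\sup_{B_1}|s|$. Altogether, $\alpha_K\bar a\lesssim\sup_{B_1}|H|$.

By the last assertion of Lemma 8(i), $|H|$ is at least half of this supremum on a ball $B_2\subset B_1$ of radius $\rho_2=\Omega(\rho)$. The negligible error in (8) is absorbed, since $\bar\alpha\bar a\ge T^{-3}$. So $\bar\alpha\,a/f\lesssim|u|$ on $B_2$. As $\bar\alpha\,a/f\le1$, it follows from (8) that
$$\bar\alpha^2\,\frac{\bar a}{\bar f}\;P\Big(\mathbf 1_{B_2}\frac af\Big)\lesssim V.\tag{9}$$

*Step 4: $P$ has no hole at $B_2$.* Let $\psi$ be the indicator of the ball concentric with $B_2$ of half its radius, and let $\kappa=(\rho_2/2L)^2$. The function $\psi*\gamma_\kappa$ takes values in $[0,1]$. It is negligible outside $B_2$, and it exceeds $1/2$ on the concentric ball of radius $\rho_2/4$. So $\int a\cdot(\psi*\gamma_\kappa)\gtrsim\bar a$. By Lemma 6 and (7),
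$$P\Big(\mathbf 1_{B_2}\frac af\Big)\ge L^{-C_2}\,\bar a-L^{C_2}\big(\sqrt{G\bar a}+G\big),$$
where $C_2$ does not depend on $C_1$. With $C_1=4C_2+1$, the right side is at least $\frac12L^{-C_2}\bar a$. Then (9) gives $\bar\alpha^2\bar a^2/\bar f\lesssim V$, and (7) finishes the proof. □

### 3.3 Proof of Theorem 4

Call a cluster *balanced* if it contains a component of $f$ and $\alpha_K\le1$. Write
$$g-f=h_*+\sum_{i\in I}a_i .$$
Here $I$ indexes the components of $g$ outside the balanced clusters. So $h_*$ is the sum of the balanced $h_K$, minus the components of $f$ outside the balanced clusters. We claim that
$$\|h_*\|^2\lesssim W,\qquad D(h_*)\lesssim\sqrt{GW},\qquad|h_*|\le2f\ \text{ on }X.\tag{10}$$

Consider first a balanced cluster $K$, in the coordinates of $a=a_K$. We have $|h_K|\le\alpha_Ka$ up to a negligible function, so $\|h_K\|^2\lesssim W$ by Lemma 7.

To bound $D(h_K)$, we deconvolve $s$. Let $\xi,\xi'$ be independent standard Gaussian vectors. The function $s$ is entire, and by (6) it satisfies $|s(z)|\le O(T^B)e^{O(L^{-3})|z|^2}$. The law of $\xi'+\mathrm i\xi$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $s(x)=\mathbb E\,s(x+\xi'+\mathrm i\xi)$. Define the real function
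$$\psi(z)=\mathbf 1\{|z|\le2L\}\;\mathbb E\big[s(z+\mathrm i\xi)\,\mathbf 1\{|\xi|\le L\}\big],$$
which satisfies $|\psi|\le\alpha_K$.

For $|x|\le L$, the difference $s(x)-(\psi*\gamma_1)(x)$ comes only from the event $\max\{|\xi|,|\xi'|\}>L$. It is negligible by the Cauchy–Schwarz inequality. On $|x|>L$, both $h_K$ and $a\cdot(\psi*\gamma_1)$ are negligible. Lemmas 6 and 7 now give
$$|D(h_K)|\lesssim\alpha_KE(a)+G\lesssim\sqrt{GW}.$$

Consider next a component $a'$ of $f$ in a cluster $K$ that is not balanced. By (6) and the choice of $a_K$, we have $a'\le2a_K$ up to a negligible function. Lemma 7 gives $\|a'\|^2\lesssim W$, and Lemma 5 gives $D(-a')\lesssim\sqrt{GW}$.

Summing these bounds proves the first two parts of (10). For the third, the terms of $h_*$ are dominated by distinct components of $f$, up to negligible errors.

It remains to use the bumps $a_i$, $i\in I$. Put $u_*=h_*/f$ and $y=u-u_*=\sum_{i\in I}a_i/f\ge0$. Let $0<\varepsilon\le1/500$. Each $\varepsilon a_i$ is a move, and $\sum_{i\in I}\ln(1+\varepsilon a_i/f)\ge\ln(1+\varepsilon y)$. Since $f$ and $g$ have equal mass, $\sum_{i\in I}\int a_i=-\int h_*=D(h_*)-Pu_*$. Hence
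$$P\Big[u_*+\frac{\ln(1+\varepsilon y)}\varepsilon\Big]\le\frac{nG}\varepsilon+D(h_*).\tag{11}$$

On $X$ we have the pointwise inequality
$$u_*+\frac{\ln(1+\varepsilon y)}\varepsilon\ge\ln(1+u)+\frac{\min\{u^2,1\}}{500}-\varepsilon u_*^2.\tag{12}$$
If $u\le100$, the left side is at least $u-\varepsilon y^2/2\ge u-\varepsilon u^2-\varepsilon u_*^2$, and $u-\ln(1+u)\ge u^2/202$. If $u>100$, use $|u_*|\le2$ and the fact that $\ln(1+\varepsilon y)/\varepsilon$ decreases in $\varepsilon$. The left side is then at least $-2+2\ln(u/2)\ge\ln(1+u)+1$.

Combining (10), (11) and (12) with $\varepsilon=\sqrt{G/W}/500$ gives
$$P\ln\frac gf+\frac V{500}\le\frac{nG}\varepsilon+D(h_*)+\varepsilon\|h_*\|^2\lesssim\sqrt{GW}.$$
The first term on the left is nonnegative. So $W\lesssim\sqrt{GW}$, that is, $W\lesssim G$. It follows that $P\ln(g/f)\lesssim G$ as well. Finally, $|\ln(g/f)|=O(L)$ on $X$ by tameness, so $(\ln(g/f))^2\le O(L^2)\min\{u^2,1\}$ there. □

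## 4 Conclusion and Open Questions

For fixed $d$ and $k$ and bounded data, the minimax regret against penalized $k$-mixtures drops from at least linear to polylogarithmic when a randomized learner goes from $k$ to $k+1$ components. Arbitrary covariances drive both bounds. They let a narrow comparator punish the learner, and they let one inserted Gaussian detect any serious rival to the leader.

Our exponent $C(d,k)$ is large, and we have not computed it. We do not know whether regret $\mathrm{poly}(d,k,\ln T)$ is possible with $k+1$ components. The strategy enumerates a net and invokes the minimax theorem, so a practical version remains to be found. We also leave open whether Theorem 5 needs its last component.

## Appendix

Write $|F|_r$ for the supremum of $|F|$ on the real ball of radius $r$ about the origin.

**Lemma 8.** *Let $F=\sum_{i=1}^nc_ie^{Q_i}$, where the $c_i$ are real and the $Q_i$ are real polynomials of degree at most two on $\mathbb R^d$ with $Q_i(0)=0$. There are positive constants $c,C,N$, depending only on $n$ and $d$, such that the following hold.*

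*(i) If all $\|Q_i\|_*\le1$, then for $0<r\le1$,*
$$\sup\{|F(z)|:z\in\mathbb C^d,\ |z|\le2\}\le Cr^{-N}|F|_r .$$
*Moreover, $|F|\ge|F|_1/2$ on some ball of radius $c$ inside the real unit ball.*

*(ii) Suppose also that $J\subset\{1,\dots,n\}$, $0<\delta\le1$, and $\|Q_i-Q_j\|_*\ge\delta$ whenever $i\in J$ and $j\notin J$. Then $F_J=\sum_{i\in J}c_ie^{Q_i}$ satisfies $|F_J|_1\le C\delta^{-N}|F|_1$.*

*(iii) If $d=1$ and $F\not\equiv0$, then $F$ has at most $N$ real zeros, with no condition on the size of the $Q_i$.*

*Proof.* Constants may change from line to line. Let $\mathcal E(n,m,R)$ be the class of univariate functions $\sum_{i\le n}p_ie^{Q_i}$ in which the $p_i$ are polynomials of degree at most $m$ and $\|Q_i\|_*\le R$. The basic observation is
$$F\in\mathcal E(n,m,R)\quad\Longrightarrow\quad(e^{-Q_n}F)^{(m+1)}\in\mathcal E(n-1,2m+1,2R).\tag{13}$$

*Part (iii).* Use induction on $n$, with (13) and Rolle's theorem. If the derivative in (13) vanishes identically, then $e^{-Q_n}F$ is a polynomial of degree at most $m$.

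*Part (i).* For each class $\mathcal E(n,m,R)$, even with complex coefficients, there are $C,N$ such that
$$\sup_{|z|\le2}|F(z)|\le C\max_{l\le N}|F^{(l)}(0)|.$$
This is trivial for $n=0$. For the inductive step, apply the bound to the derivative in (13), integrate $m+1$ times from the origin, and use Leibniz's rule.

Restricting to complex lines through the origin extends the bound to $d$ variables. It then reads $S\le C\|F_N\|_*$, where $S$ is the complex supremum in (i) and $F_N$ is the Taylor polynomial of degree $N$. Equivalence of norms gives $|F_N|_r\ge cr^N\|F_N\|_*$. Cauchy's estimates give $|F-F_N|_r\le Cr^{N+1}S$. So $|F|_r\ge cr^NS$ for all small $r$, and by monotonicity for all $r\le1$.

Cauchy's estimates now give $|\nabla F|_1\le C|F|_1$, which implies the last assertion. The same argument gives $|F'|_1\le C|F|_1$ on each class $\mathcal E(n,m,R)$.

*Part (ii).* We first prove this for the real univariate classes $\mathcal E(n,m,R)$. Let $\partial_j=\frac{d}{dx}-Q_j'$. We have just seen that $|\partial_jF|_1\le C|F|_1$. Also,
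$$\partial_j(pe^{Q_i})=\big(p'+(Q_i-Q_j)'p\big)e^{Q_i}.$$
So a bounded power of $\partial_j$ annihilates the $j$th term, while keeping the other exponents and raising the other degrees by a bounded amount.

For a nonzero affine polynomial $\lambda$, the map $p\mapsto p'+\lambda p$ is injective on polynomials of degree at most $m$. Its Gram determinant is a polynomial in the coefficients of $\lambda$ that vanishes only at $\lambda=0$. The Łojasiewicz inequality says that, on a bounded set, the absolute value of a real polynomial is at least a constant times a power of the distance to its zero set (Bochnak et al., 1998). Since the singular values of the map are bounded above,
$$\|p'+\lambda p\|_*\ge c\,\|\lambda\|_*^N\,\|p\|_* .$$
Annihilating all terms but one, and using this bound at each step, proves (ii) when $|J|=1$.

Now let $J$ be arbitrary, let $U$ be a function in one of our classes with exponents from $J$, and let $j\notin J$. Then
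$$U(x)-U(0)e^{Q_j(x)}=e^{Q_j(x)}\int_0^xe^{-Q_j}\,\partial_jU .$$
So the left side is at most $C|\partial_jU|_1$ in absolute value on $[-1,1]$. Apply the singleton case to the left side, isolating its term $U(0)e^{Q_j}$. This gives $|U(0)e^{Q_j}|_1\le C\delta^{-N}|\partial_jU|_1$, and hence
$$|U|_1\le C\delta^{-N}|\partial_jU|_1 .$$
Let $\Pi$ be a product of boundedly many $\partial_j$, with $j\notin J$, that annihilates $F-F_J$. Iterating the last bound gives
$$|F_J|_1\le C\delta^{-N}|\Pi F_J|_1=C\delta^{-N}|\Pi F|_1\le C\delta^{-N}|F|_1 .$$

Finally, let $d$ be arbitrary. By (i), $|F_J|\ge|F_J|_1/2$ on a ball of radius $c$ inside the unit ball. The polynomial $\prod_{i\in J,\,j\notin J}(Q_i-Q_j)$ has bounded degree and norm at least $c\delta^{n^2}$. So its absolute value is at least $c\delta^{n^2}$ at some point $v$ of that ball. Every factor is bounded above, so each satisfies $|Q_i(v)-Q_j(v)|\ge c\delta^{n^2}$. The univariate result, applied to $t\mapsto F(tv)$, gives $|F_J|_1\le2|F_J(v)|\le C\delta^{-N}|F|_1$. □
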